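# Low-Rank Slices Imply Low Tensor Rank: Polynomial Bounds for Separable Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Separable models represent a function of $d$ inputs as a sum of products of one-input factors. We show that the number of products required is governed by the two-input slices of the function. Under a product measure, if the slices of a bounded function are close to rank $r$ on average, then the function is close to a sum of $O_d\big((r/\varepsilon^2)^{\binom d2}\big)$ products, with additional error $\varepsilon$. No smoothness is assumed, and the bound does not depend on the size of the input spaces. The exponent of $r$ is optimal for stable decompositions and within a factor of two of optimal for arbitrary ones.

Chernikov and Towsner proved that bounded slicewise VC dimension allows approximation by boundedly many products, and left explicit bounds open. For slicewise VC dimension $D\ge2$ and $d\ge3$, we show that the optimal number of signed products is $\varepsilon^{-\Theta(Dd^2)}$ as $\varepsilon\to0$. We also determine the optimal size of a basis shared by a multi-parameter family of functions, and give a polynomial-time completion algorithm that reads linearly many entries.

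## 1 Introduction

For a function of two inputs, the accuracy of the best expansion

$$f(x_1,x_2)\approx\sum_{\ell=1}^r a_\ell(x_1)\,b_\ell(x_2)$$

is determined by the singular values of $f$. Many learning problems have more than two inputs, such as a task, an input signal and a query location. A common model for these problems is

$$f(x_1,\dots,x_d)\approx\sum_{\ell=1}^N a_{\ell,1}(x_1)\cdots a_{\ell,d}(x_d). \tag{1}$$

This is the CP tensor format. With neural networks as factors, it underlies multi-input operator networks [13, 22]. The width $N$ limits what such a model can represent, however expressive its factors are. For $d\ge3$, there is no spectral formula for the width that a given function needs.

What can be examined directly are the *slices* of $f$, obtained by freezing all inputs but two. If (1) is accurate, then the slices are on average close to rank $N$. The exact converse is false: the diagonal tensor $\mathbf 1[x_1=x_2=x_3]$ on $[n]^3$ has slices of rank one and tensor rank $n$.

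An approximate converse does hold. Chernikov and Towsner [3] proved that if the slices have bounded VC dimension, then under any product measure $f$ is within $\varepsilon$ of a model (1) whose width does not depend on the input spaces. Their argument uses ultraproducts and leaves explicit and optimal bounds open. The explicit bounds obtained since then come from partitions of the input spaces, and these must have exponential size [11, 21]. We study three questions:

**Q.1** If the slices of a bounded function are close to rank $r$, does a width polynomial in $r$ and $1/\varepsilon$ suffice?

**Q.2** What is the optimal exponent, under a rank hypothesis and under a VC hypothesis?

**Q.3** Can such a function be learned efficiently from few of its values?

### 1.1 Key Contributions

We call a decomposition *stable* if the squared norms of its terms sum to at most one. Table 1 collects the bounds.

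1. We prove a **polynomial local-to-global theorem** (Theorem 3.4). The ranks of the slices multiply, their squared errors add, and the resulting decomposition is stable. The theorem also covers models whose factors depend on the cliques of a chordal graph.

2. We prove **lower bounds** (Theorem 3.7). The product of all $\binom d2$ slice ranks is necessary for stable decompositions. The product across any cut is necessary for all decompositions.

3. We give a **quantitative Chernikov–Towsner theorem** for signed sums with one-input factors (Theorem 3.10). For stable decompositions, the optimal exponent of $1/\varepsilon$ is $(D+O(1))\,d(d-1)$.

| Setting | Upper bound | Lower bound |
|---|---|---|
| Slices of rank $r$, fixed $\varepsilon$, stable | $r^{\binom d2}$ | $r^{\binom d2}$ |
| Slices of rank $r$, fixed $\varepsilon$, unrestricted | $r^{\binom d2}$ | $r^{\lfloor d^2/4\rfloor}$ |
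| Slicewise VC dimension $D$, stable | $(1/\varepsilon)^{(D+1)d(d-1)}$ | $(1/\varepsilon)^{(D-1)d(d-1)-4}$ |
| Slicewise VC dimension $D$, unrestricted | $(1/\varepsilon)^{(D+1)d(d-1)}$ | $(1/\varepsilon)^{2(D-1)\lfloor d^2/4\rfloor-2}$ |

*Table 1: Worst-case width of (1). Constants depending on $d$ and $\varepsilon$ are omitted in the first two rows, and constants depending on $d$ and $D$ in the last two.*

### 1.2 Additional Contributions

1. We determine the **optimal size of a shared basis** (Theorems 3.3 and 3.7). Suppose that a bounded $k$-parameter family of vectors spans $r_j$ dimensions when only its $j$-th parameter varies. In the worst case, root-mean-square accuracy $\varepsilon$ takes $\Theta_k\big(\varepsilon^{-2(k-1)}\prod_j r_j\big)$ basis vectors.

2. We show that a hypothesis class with bounded VC dimension on axis-parallel lines lies near a **feature space of polynomial dimension**, although its covering numbers can be exponential (Corollary 3.12).

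3. We give a **non-adaptive completion algorithm** whose leading cost is optimal in the side length and the slice rank (Theorem 3.13).

### 1.3 Related works

**Slicewise VC dimension.** A Boolean matrix of bounded VC dimension has a nearly homogeneous partition of polynomial size [1, 16]. Chernikov and Towsner [3] proved a qualitative extension to all arities and to real-valued functions. For three inputs, Terry [21] obtained partitions of doubly exponential size. Gishboliner, Shapira and Wigderson [11] obtained size $2^{\operatorname{poly}(1/\varepsilon)}$ for every $d$, which is optimal for partitions.

The work [11] is the closest to ours. One step of its proof groups the fibers of $f$ into polynomially many clusters, and Theorem 3.3 is a linear counterpart of that step. For bounded slicewise VC dimension, combining the clustering with the higher-order SVD [6] would already yield some polynomial rank bound, although we have not seen this stated. Clustering cannot answer Q.1, because the rows of a bounded rank-$r$ matrix may need $2^{\Omega(r)}$ clusters. Our contributions are the polynomial dependence on rank, the exponents, and the lower bounds.

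**Exact local-to-global theorems.** For a positive density, slices of rank one express conditional independence, and the Hammersley–Clifford theorem turns them into a factorization over cliques. This fails without positivity [15]. Theorem 3.4 is an approximate version for higher ranks, with boundedness in place of positivity. Karam [14] bounds exact tensor rank through the ranks of slices, under an additional bound on the partition rank.

**Separable networks and sampling.** Our induction expands in one input over finitely many anchor values and then approximates each frozen function. This pattern appears in the operator approximation theorem of Chen and Chen [2] and in the three-input scaling laws of Weihs, Sun, Zhang and Schaeffer [22]. In [22], the expansion is a partition of unity, and the accuracy required of each frozen function is divided by the number of anchors. We use orthogonal projections, so that errors are not amplified. The anchors are chosen by the sampling argument of Frieze, Kannan and Vempala [10]. Our algorithm is a form of fiber sampling [9].

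Section 2 states the classical results that we use. Section 3 contains our results, Section 4 their proofs, and Section 5 the questions that remain.

## 2 Background

### 2.1 Low-rank approximation

Let $Y$ be a finite probability space and $H$ a Euclidean space with norm $|\cdot|$. For $F:Y\to H$, write $\|F\|^2=\mathbb E_y|F(y)|^2$. An operator on $L^2(Y)$ acts on $F$ coordinatewise. The following is the Schmidt–Eckart–Young theorem.

**Lemma 2.1 (Singular value decomposition).** *The squared distance from $F$ to the functions of rank at most $r$ equals each of*

$$\min_{U\subseteq H,\ \dim U\le r}\mathbb E_y\operatorname{dist}(F(y),U)^2,\qquad \min_{\operatorname{rank}\Pi\le r}\|F-\Pi F\|^2,\qquad \|F\|^2-\sum_{\ell\le r}\sigma_\ell^2 .$$

*Here $\Pi$ ranges over the orthogonal projections of $L^2(Y)$, and $\sigma_1\ge\sigma_2\ge\cdots$ are the singular values of $F$.*

### 2.2 VC dimension and chordal graphs

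**Theorem 2.2 (Haussler [12]).** *Let $\mathcal H$ be a class of $\{0,1\}$-valued functions of VC dimension at most $D$ on a probability space, and let $q\ge1$. There is a subclass of size at most $e(D+1)(2eq)^D$ such that every member of $\mathcal H$ disagrees with some member of the subclass with probability at most $1/q$.*

A graph is *chordal* if it has no induced cycle of length four or more. Induced subgraphs of chordal graphs are chordal.

**Lemma 2.3 (Dirac [8]).** *Every nonempty chordal graph has a vertex whose neighbors form a clique.*

## 3 Main results

### 3.1 Notation, Assumptions and Setting

For $A\subseteq[d]$, we write $x_A=(x_i)_{i\in A}$ and $X_A=\prod_{i\in A}X_i$. The subscripts $-i$ and $-ij$ denote all coordinates except those listed. Norms $\|\cdot\|$ and inner products are those of $L^2$ for the relevant product measure. The parameters $q,r,r_j,r_{ij}$ are positive integers.

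#### 3.1.1 Assumptions

**S.1** The spaces $(X_i,\mu_i)$, $i\in[d]$, are finite probability spaces, and $X=X_{[d]}$ carries the product measure.

**F.1** The function $f:X\to\mathbb R$ satisfies $|f|\le1$.

**F.2** The function $f$ takes values in $\{0,1\}$. For all $i\ne j$ and all $x_{-ij}$, the class $\{x_j\mapsto f(x):x_i\in X_i\}$ has VC dimension at most $D$.

#### 3.1.2 Slices and separable models

**Definition 3.1 (Slice error).** For $i\ne j$, let

$$e_{ij}(r)^2=\mathbb E_{x_{-ij}}\ \min_{\operatorname{rank}g\le r}\ \mathbb E_{x_i,x_j}\big(f(x)-g(x_i,x_j)\big)^2 .$$

The minimizers for different slices need not be related in any way.

**Definition 3.2 ($\Gamma$-products).** Let $\Gamma$ be a graph on $[d]$. A *$\Gamma$-product* is a function $T(x)=\prod_C\varphi_C(x_C)$, where $C$ ranges over the cliques of $\Gamma$. When $\Gamma$ has no edges, we call $T$ a *product*. A sum $\sum_\ell T_\ell$ is *stable* if $\sum_\ell\|T_\ell\|^2\le1$.

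The graph without edges gives the model (1). Two disjoint cliques $A$ and $B$ give the matrix rank across the cut $(A,B)$, which determines the ranks of Tucker, tensor-train and tree formats. Both graphs are chordal.

### 3.2 Main results

#### 3.2.1 Upper Bounds

We first consider a vector-valued function $F:Y_1\times\dots\times Y_k\to H$ on a product of finite probability spaces. Its complexity along the $j$-th parameter is measured by

$$w_j(r)^2=\mathbb E_{y_{-j}}\ \min_{\dim U\le r}\ \mathbb E_{y_j}\operatorname{dist}(F(y),U)^2 .$$

**Theorem 3.3 (Shared Basis).** *Suppose that $|F(y)|\le1$ for all $y$. For all $q,r_1,\dots,r_k$, there is a subspace $V\subseteq H$ such that*

$$\dim V\le q^{k-1}\prod_{j=1}^k r_j,\qquad \mathbb E\operatorname{dist}(F(y),V)^2\le\sum_{j=1}^k w_j(r_j)^2+\frac{k-1}{q}.$$

Applying this result once for each eliminated input gives our main theorem.

**Theorem 3.4 (From Slices to Separable Models).** *Assume S.1 and F.1. Let $\Gamma$ be a chordal graph on $[d]$ whose set $\mathcal P$ of non-edges has size $P\ge1$. For all $q$ and $(r_{ij})_{ij\in\mathcal P}$, there are $N=\prod_{ij\in\mathcal P}(q\,r_{ij})$ $\Gamma$-products $T_1,\dots,T_N$ such that*

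$$\Big\|f-\sum_{\ell=1}^NT_\ell\Big\|^2+\sum_{\ell=1}^N\|T_\ell\|^2\ \le\ \sum_{ij\in\mathcal P}e_{ij}(r_{ij})^2+\frac{P+1}{q}. \tag{2}$$

The graph without edges and $q=\lceil(P+1)/\varepsilon^2\rceil$ answer Q.1. The decomposition is stable whenever the right side of (2) is at most one.

**Remark 3.5 (Algebraic rates are a property of slices).** For $ij\in\mathcal P$, the $(i,j)$-slices of a $\Gamma$-product have rank at most one. Hence $e_{ij}(N)$ is at most the best error achievable with $N$ terms. Conversely, if $e_{ij}(r)=O(r^{-\alpha})$ for all $ij\in\mathcal P$, then (2) gives the error $O\big(N^{-\alpha/((2\alpha+1)P)}\big)$. A bounded function therefore admits an algebraic rate if and only if its slices do.

**Remark 3.6 (General input spaces).** On a product of arbitrary probability spaces, $f$ is an $L^2$ limit of its conditional expectations on finite product partitions. These satisfy F.1, and $e_{ij}(r)$ is $1$-Lipschitz in $f$. Theorem 3.4 thus holds there too, with an arbitrarily small addition to the right side of (2).

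#### 3.2.2 Lower Bounds

**Theorem 3.7 (Optimality).**

*(i) For all $k,q,r_1,\dots,r_k$, there is a function $F$ with $|F|\le1$ and $w_j(r_j)=0$ for all $j$, such that*

$$\dim V\le\tfrac12\,q^{k-1}\prod_j r_j\quad\Longrightarrow\quad\mathbb E\operatorname{dist}(F(y),V)^2\ge\frac1{2q}.$$

*(ii) Let $r_{ij}$, $1\le i<j\le d$, be powers of two. There is a $\{\pm1\}$-valued function $f$ whose $(i,j)$-slices have rank at most $r_{ij}$, with the following two properties. For every cut $(A,B)$, every function of rank at most $N$ across the cut has squared distance at least*

$$1-\frac{N}{\prod_{i\in A,\,j\in B}r_{ij}}$$

*from $f$. Moreover, any products $T_1,\dots,T_N$ with $\|f-\sum_\ell T_\ell\|\le\frac12$ satisfy*

$$N\sum_\ell\|T_\ell\|^2\ \ge\ \Big(\sum_\ell\|T_\ell\|\Big)^2\ \ge\ \frac14\prod_{i<j}r_{ij}.$$

Part (i) shows that Theorem 3.3 is sharp in the ranks and the accuracy, up to a factor depending on $k$. Part (ii) shows that the dependence of Theorem 3.4 on the ranks is sharp for every cut, and for stable sums of products.

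**Remark 3.8 (The role of stability).** The function in (ii) is, up to a change of bases, the tensor of the complete graph studied in [4]. For $d=3$ and equal ranks, it is the $r\times r$ matrix multiplication tensor, whose nuclear norm was computed by Derksen [7]. Strassen's algorithm [20] writes it with $r^{\log_27}$ products. The lower bound of order $r^3$ for this example therefore requires stability.

**Remark 3.9 (The assumptions are needed).** Let $M$ be an $n\times n$ Hadamard matrix, and let

$$f(x)=M(x_1,x_2)\,\mathbf 1[x_2=x_3=x_4]\quad\text{on }[n]^4 .$$

Every slice has rank at most one. On the set $\{x_2=x_3=x_4\}$, a sum of $N$ products has mean squared error at least $1-N/n$. Consequently, no bound independent of $n$ holds for general measures or in the uniform norm.

Under the uniform product measure, $nf$ has unit norm, so F.1 cannot be replaced by $\|f\|\le1$. Finally, $f$ itself has squared error at least $n^{-2}(1-N/n)$. A power of $1/\varepsilon$ is thus necessary even for slices of exact rank one.

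#### 3.2.3 Slicewise VC Dimension

**Theorem 3.10 (Quantitative Chernikov–Towsner Theorem).**

*(i) Assume S.1 and F.2, with $d\ge2$ and $0<\varepsilon\le1$. Then $f$ is within $\varepsilon$ of a stable sum of at most $(4d/\varepsilon)^{(D+1)d(d-1)}$ products.*

*(ii) Let $D\ge2$, $d\ge3$ and $0<\varepsilon\le1/12$. There is a function satisfying S.1 and F.2 such that every sum of $N$ products within $\varepsilon$ of it satisfies*

$$N+1\ge\frac18\Big(\frac1{128\varepsilon^2}\Big)^{(D-1)\lfloor d^2/4\rfloor-1}.$$

*If the sum is stable, then also*

$$N\ge\frac1{16}\Big(\frac1{128\varepsilon^2}\Big)^{(D-1)\binom d2-2}.$$

**Remark 3.11 (Real-valued functions).** Mendelson and Vershynin [17] proved that a class bounded by one has $L^2$ covering number at most $(2/t)^{C\operatorname{fat}(ct)}$ at radius $t<1$. Here $\operatorname{fat}$ is the fat-shattering dimension, and $c,C$ are absolute constants. Suppose that $\operatorname{fat}$ bounds this dimension in every slice. Using their theorem in place of Theorem 2.2 gives the width $(d/\varepsilon)^{O(d^2(1+\operatorname{fat}(c\varepsilon/d)))}$.

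#### 3.2.4 Learning

Classes with bounded VC dimension on axis-parallel lines arise in high-arity PAC learning [5]. Their covering numbers need not be polynomial. For example, the subsets of the diagonal of $[n]^2$ have VC dimension one on every line, and $2^{\Omega(n)}$ of them are pairwise $\Omega(n^{-1/2})$ apart in $L^2$. Their linear dimension behaves differently.

**Corollary 3.12 (Polynomial Feature Spaces).** *Let $\mathcal H$ be a class of $\{0,1\}$-valued functions on a product of $k$ finite probability spaces. Suppose that its restriction to every axis-parallel line has VC dimension at most $D$. For $0<\varepsilon\le1$, every $h\in\mathcal H$ is within $\varepsilon$ of a single subspace of $L^2$ of dimension $O_{k,D}\big(\varepsilon^{-2(D+1)k+2}\big)$.*

We now turn to Q.3. Given $q$ and $r$, set $m=(qr)^{d-1}$ and $m'=qm^d$, and consider the following algorithm.

1. For each $i$, draw $m$ independent points $x_{-i}$ and read the fibers $f(\cdot,x_{-i})$. Let $V_i\subseteq L^2(X_i)$ be their span.
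2. Form an orthonormal basis $(\phi_\beta)$ of $V_1\otimes\dots\otimes V_d$ from orthonormal bases of the $V_i$.
3. Draw independent points $x^1,\dots,x^{m'}$ and return

$$\hat f=\sum_\beta\Big(\frac1{m'}\sum_{s=1}^{m'}f(x^s)\phi_\beta(x^s)\Big)\phi_\beta .$$

**Theorem 3.13 (Completion).** *Assume S.1 and F.1, with $d\ge2$. The algorithm reads at most $(qr)^{d-1}\sum_i|X_i|+m'$ entries, runs in time polynomial in this bound, and satisfies*

$$\mathbb E\|f-\hat f\|^2\le2\sum_{i<j}e_{ij}(r)^2+\frac{d^2}{q}.$$

*Conversely, give $[n]\times[r]^{d-1}$ the uniform measure. Any algorithm with expected squared error below $1/2$ on all functions satisfying F.1 with slices of rank at most $r$ needs a budget of more than $nr^{d-1}/2$ entries.*

## 4 Proofs

All upper bounds rest on one sampling estimate, which we prove first. The lower bounds for sums of products rest on one correlation estimate, Lemma 4.2.

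### 4.1 A sampling lemma

Let $Y,Z$ be finite probability spaces. For each $z\in Z$, let $\Pi_z$ be an orthogonal projection of $L^2(Y)$ of rank at most $R$. Its kernel is $K_z(y,y')=\sum_c\psi_{z,c}(y)\psi_{z,c}(y')$, where $(\psi_{z,c})_c$ is an orthonormal basis of its range. We write $\Pi$ for the orthogonal projection of $L^2(Y\times Z;H)$ that applies $\Pi_z$ for each $z$.

**Lemma 4.1 (Sampling anchors).** *Let $F,G_1,\dots,G_s:Y\times Z\to H$ and $G=\sum_aG_a$. Draw $y_1,\dots,y_m$ independently from $Y$, and set*

$$T_{ta}(y,z)=\frac1mK_z(y,y_t)\,G_a(y_t,z),\qquad\Delta=\|F-\Pi F\|^2+\|F-G\|^2 .$$

*(a) If $|G|\le1$ everywhere, then $\mathbb E\|F-\sum_{t,a}T_{ta}\|^2\le\Delta+R/m$.*

*(b) If $|G|^2+\sum_a|G_a|^2\le b$ everywhere, then*

$$\mathbb E\Big[\big\|F-\sum_{t,a}T_{ta}\big\|^2+\sum_{t,a}\|T_{ta}\|^2\Big]\le\Delta+\frac{bR}{m}.$$

*Proof.* The functions $\xi_t(y,z)=K_z(y,y_t)G(y_t,z)$ are independent and identically distributed, with mean $\Pi G$. Their average is $\sum_{t,a}T_{ta}$. Therefore

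$$\mathbb E\big\|F-\sum_{t,a}T_{ta}\big\|^2\le\|F-\Pi G\|^2+\frac1m\mathbb E\|\xi_1\|^2 .$$

By orthogonality,

$$\|F-\Pi G\|^2=\|F-\Pi F\|^2+\|\Pi(F-G)\|^2\le\Delta .$$

Since $\mathbb E_yK_z(y,y')^2=K_z(y',y')$, we have

$$\mathbb E\|\xi_1\|^2=\mathbb E_{z,y'}K_z(y',y')\,|G(y',z)|^2$$

and

$$\mathbb E\sum_{t,a}\|T_{ta}\|^2=\frac1m\,\mathbb E_{z,y'}K_z(y',y')\sum_a|G_a(y',z)|^2 .$$

Both claims follow, because $K_z(y',y')\ge0$ and $\mathbb E_{y'}K_z(y',y')=\operatorname{rank}\Pi_z\le R$. ∎

Two features of the lemma matter below. The same anchors serve every $z$, and the error $\|F-G\|^2$ enters with coefficient one.

### 4.2 Proof of Theorem 3.3

We use induction on $k$. For $k=1$, the claim is the definition of $w_1$. For $k\ge2$, let $Y=Y_k$ and $Z=Y_1\times\dots\times Y_{k-1}$, and write $F=F(y,z)$.

For each $y$, the induction hypothesis applied to $F(y,\cdot)$ gives a subspace $U_y$ of dimension at most $q^{k-2}\prod_{j<k}r_j$. Let $G(y,z)$ be the orthogonal projection of $F(y,z)$ onto $U_y$. Then $|G|\le1$, and averaging over $y$ gives

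$$\|F-G\|^2\le\sum_{j<k}w_j(r_j)^2+\frac{k-2}{q}.$$

By Lemma 2.1, there are projections $\Pi_z$ of rank at most $r_k$ with $\|F-\Pi F\|^2=w_k(r_k)^2$.

Apply Lemma 4.1(a) with $s=1$, $R=r_k$ and $m=qr_k$. For some choice of anchors, the squared error is at most $\sum_jw_j(r_j)^2+(k-1)/q$. The approximant takes its values in $V=U_{y_1}+\dots+U_{y_m}$, which has dimension at most $q^{k-1}\prod_jr_j$. ∎

### 4.3 Proof of Theorem 3.4

We use induction on $d$, the claim being vacuous for $d=1$. The input to be eliminated is chosen so that every kernel we introduce depends only on a clique.

By Lemma 2.3, some vertex $i$ has a neighborhood $C$ that is a clique. Let $B=[d]\setminus(C\cup\{i\})$. This set is nonempty, since otherwise $\Gamma$ would be complete. The chordal graph $\Gamma'=\Gamma-i$ has a set $\mathcal P'$ of $P'=P-|B|$ non-edges. Put

$$Y=X_i,\qquad Z=X_C,\qquad H=L^2(X_B),\qquad F(y,z)=f(y,z,\cdot).$$

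By F.1, we have $|F|\le1$ everywhere.

**Step 1: separating $x_i$ from $x_B$.** For each $z$, apply Theorem 3.3 to the map $x_B\mapsto f(\cdot,z,x_B)\in L^2(X_i)$. Let $\Pi_z$ be the projection onto the resulting subspace. Its rank is at most $R=q^{|B|-1}\prod_{j\in B}r_{ij}$. Averaging over $z$ and using Lemma 2.1, we obtain

$$\|F-\Pi F\|^2\le\sum_{j\in B}e_{ij}(r_{ij})^2+\frac{|B|-1}{q}. \tag{3}$$

**Step 2: approximating the frozen functions.** Let $s=\prod_{jk\in\mathcal P'}(q\,r_{jk})$. We construct $G_1,\dots,G_s$ such that each $G_a(y,\cdot)$ is a $\Gamma'$-product in $x_{-i}$.

If $P'=0$, then $\Gamma'$ is complete and $s=1$. We take $G=G_1=F$. The hypothesis of Lemma 4.1(b) then holds with $b=2$.

If $P'\ge1$, apply the induction hypothesis to $f(y,\cdot)$ for each $y$, and call the resulting terms $\tilde G_a(y,\cdot)$. Set $\tilde G=\sum_a\tilde G_a$ and $S(y,z)=\sum_a|\tilde G_a(y,z)|^2$. Averaging (2) over $y$ gives

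$$\mathbb E_{y,z}\big[|F-\tilde G|^2+S\big]\le\sum_{jk\in\mathcal P'}e_{jk}(r_{jk})^2+\frac{P'+1}{q}. \tag{4}$$

For each $(y,z)$, the quadratic $\theta\mapsto|F-\theta\tilde G|^2+\theta^2S$ is minimized at

$$\theta(y,z)=\frac{\langle F,\tilde G\rangle_H}{|\tilde G|^2+S},$$

where $\theta=0$ if the denominator vanishes. Define $G_a=\theta\tilde G_a$ and $G=\sum_aG_a$. Since $C$ is a clique, $G_a(y,\cdot)$ is still a $\Gamma'$-product. Comparing with $\theta=1$ shows that $\|F-G\|^2$ is at most the right side of (4). Moreover,

$$|G|^2+\sum_a|G_a|^2=\theta^2\big(|\tilde G|^2+S\big)\le|F|^2\le1$$

by the Cauchy–Schwarz inequality. The hypothesis of Lemma 4.1(b) therefore holds with $b=1$.

**Step 3: sampling.** Apply Lemma 4.1(b) with $m=qR=\prod_{j\in B}(q\,r_{ij})$. Each of the $ms=N$ functions

$$T_{ta}(x)=\frac1mK_{x_C}(x_i,y_t)\,G_a(y_t,x_{-i})$$

is a $\Gamma$-product, because $C\cup\{i\}$ is a clique.

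The slice errors in (3) and (4) sum to $\sum_{jk\in\mathcal P}e_{jk}(r_{jk})^2$. The coefficient of $1/q$ is $(|B|-1)+2$ if $P'=0$, and $(|B|-1)+(P'+1)+1$ otherwise. In both cases it equals $P+1$. Thus (2) holds in expectation, and hence for some choice of anchors. ∎

### 4.4 Proof of Theorem 3.7

**Part (i).** Give $Y_j=\mathbb Z_q\times[r_j]$ the uniform measure, and write $y_j=(c_j,v_j)$. Call $y$ *active* if $\sum_jc_j=0$. There are $R=q^{k-1}\prod_jr_j$ active points among $qR$ points in total. Let $F$ map the active points to an orthonormal basis of $\mathbb R^R$, and all other points to zero.

Every line in direction $j$ contains exactly $r_j$ active points, so $w_j(r_j)=0$. The squared norms of the projections of an orthonormal basis onto $V$ sum to $\dim V$. Hence

$$\mathbb E\operatorname{dist}(F(y),V)^2=\frac{R-\dim V}{qR},$$

which proves (i).

For part (ii), let $x_i=(u_{ij})_{j\ne i}$. The coordinates are independent, and both $u_{ij}$ and $u_{ji}$ are uniform on $[r_{ij}]$. Let $M_{ij}$ be complex $r_{ij}\times r_{ij}$ matrices with entries of modulus one and orthogonal rows. Define

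$$h(x)=\prod_{i<j}M_{ij}(u_{ij},u_{ji}). \tag{5}$$

**Lemma 4.2 (Correlation with products).** *Let $\mathcal A$ be a partition of $[d]$, and let $\mathcal Q$ be the set of pairs that it separates. Every function $T(x)=\prod_{A\in\mathcal A}a_A(x_A)$ satisfies*

$$|\mathbb E[hT]|\le\|T\|\prod_{ij\in\mathcal Q}r_{ij}^{-1/2}.$$

*Proof.* By independence, $\|T\|=\prod_A\|a_A\|$. Absorb each factor $M_{ij}$ with $i,j\in A$ into $a_A$, which does not change its norm.

We use induction on the number of remaining matrix factors, for arbitrary complex functions $a_A$ of disjoint sets of coordinates. With no factors, the claim is $\prod_A|\mathbb Ea_A|\le\prod_A\|a_A\|$.

Otherwise, choose a factor $M(u,v)$ of size $r$, with $u$ belonging to block $A$ and $v$ to block $A'$. Define

$$\tilde a_A(v,\cdot)=\sqrt r\,\mathbb E_u\big[M(u,v)\,a_A(u,\cdot)\big].$$

Since $M/\sqrt r$ is unitary, $\|\tilde a_A\|=\|a_A\|$. Integrate out $u$, and apply the induction hypothesis for each fixed $v$. This gives

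$$|\mathbb E[hT]|\le\Big(\prod_{ij\in\mathcal Q}r_{ij}^{-1/2}\Big)\ \mathbb E_v\big[\|\tilde a_A(v,\cdot)\|\,\|a_{A'}(v,\cdot)\|\big]\prod_{A''\ne A,A'}\|a_{A''}\|.$$

The Cauchy–Schwarz inequality in $v$ completes the induction. ∎

**Part (ii).** Take $f=h$ with real Hadamard matrices. An $(i,j)$-slice is $M_{ij}(u_{ij},u_{ji})$ times a function of $x_i$ and a function of $x_j$. Its rank is therefore at most $r_{ij}$.

By Lemma 4.2 with $\mathcal A=\{A,B\}$, every squared singular value across the cut is at most $\prod_{i\in A,j\in B}r_{ij}^{-1}$. Since $\|f\|=1$, Lemma 2.1 gives the first claim.

If $\|f-\sum_\ell T_\ell\|\le\frac12$, then Lemma 4.2 with the partition into singletons gives

$$\frac12\le\Big\langle f,\sum_\ell T_\ell\Big\rangle\le\prod_{i<j}r_{ij}^{-1/2}\sum_\ell\|T_\ell\| .$$

Squaring and applying the Cauchy–Schwarz inequality gives the second claim. ∎

### 4.5 Proof of Theorem 3.10

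Throughout, $P=\binom d2$.

**Part (i).** Let $q=\lceil(2P+1)/\varepsilon^2\rceil$, so that $q\le d^2/\varepsilon^2$. Let $r=\lfloor e(D+1)(2eq)^D\rfloor$. In each slice, replace every row by its representative from Theorem 2.2. The resulting matrix has rank at most $r$, so $e_{ij}(r)^2\le1/q$.

The right side of (2) is then at most $(2P+1)/q\le\varepsilon^2$, which gives both accuracy and stability. Since $D+1\le2^D$, we have

$$qr\le(4eq)^{D+1}\le(4d/\varepsilon)^{2(D+1)} .$$

The bound on $N=(qr)^P$ follows.

**Part (ii).** By Bertrand's postulate, there is a prime $p$ with $1/(128\varepsilon^2)\le p\le1/(64\varepsilon^2)$. Let $x_i=(u_{ij})_{j\ne i}$, with independent uniform coordinates $u_{ij}\in\mathbb F_p^{D-1}$. Set

$$f(x)=\mathbf 1\Big[\sum_{i<j}u_{ij}\cdot u_{ji}=0\Big].$$

*The slices.* In an $(i,j)$-slice, the sum has the form $u_{ij}\cdot u_{ji}+\alpha(x_i)+\beta(x_j)$. Each row is therefore a set $\{x_j:\lambda(u_{ji})=-\beta(x_j)\}$, where $\lambda$ belongs to the $D$-dimensional space of affine functions on $\mathbb F_p^{D-1}$.

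Among any $D+1$ columns, evaluation at one of them is a linear combination of the evaluations at the others. Suppose that some row contains all $D+1$ columns. Then every row that contains the other $D$ columns also contains this one. The columns are not shattered, so F.2 holds.

*Correlations.* Let $g=f-1/p$ and $\rho=p^{D-1}$. Fourier inversion gives $g=\frac1p\sum_{t=1}^{p-1}h_t$. Here $h_t$ has the form (5), with the $\rho\times\rho$ matrices $M_{ij}(u,v)=\exp(2\pi\mathrm i\,t\,u\cdot v/p)$. In the notation of Lemma 4.2,

$$|\langle g,T\rangle|\le\rho^{-|\mathcal Q|/2}\|T\|. \tag{6}$$

Since $\mathbb Eh_t=\rho^{-P}$, we have $1/p\le\mathbb Ef\le2/p$. We also have $\langle f,g\rangle=(1-\frac1p)\mathbb Ef$ and $\|g\|^2=(1-\frac2p)\mathbb Ef+p^{-2}$. It follows that

$$\langle f,g\rangle\ge\frac1{2p},\qquad\frac1{4p}\le\|g\|^2\le\frac2p. \tag{7}$$

*Arbitrary sums.* Suppose that $\|f-\sum_{\ell\le N}T_\ell\|\le\varepsilon$. Across a balanced cut, $g$ is then within $\varepsilon$ of a matrix of rank at most $N+1$. By Lemma 2.1, (6) and (7),

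$$\frac1{64p}\ge\varepsilon^2\ge\frac1{4p}-(N+1)\,\rho^{-\lfloor d^2/4\rfloor}.$$

Hence $N+1\ge\rho^{\lfloor d^2/4\rfloor}/(8p)$.

*Stable sums.* If the sum is stable, then $\sum_\ell\|T_\ell\|\le\sqrt N$. By (6) and (7),

$$\rho^{-P/2}\sqrt N\ \ge\ \Big\langle g,\sum_\ell T_\ell\Big\rangle\ \ge\ \frac1{2p}-\varepsilon\sqrt{\frac2p}\ \ge\ \frac1{4p}.$$

Hence $N\ge\rho^P/(16p^2)$. Both claims follow from $p\ge1/(128\varepsilon^2)$. ∎

### 4.6 Proofs of the learning results

*Proof of Corollary 3.12.* Let $q=\lceil4k/\varepsilon^2\rceil$, $r=\lfloor e(D+1)(2eq)^D\rfloor$ and $R=q^{k-1}r^k$.

For a probability measure $\nu$ on the finite class $\mathcal H$, define $F(y)=(h\mapsto h(y))\in L^2(\nu)$. Theorem 2.2 and Lemma 2.1 give $w_j(r)^2\le1/q$. By Theorem 3.3 and Lemma 2.1, some orthogonal projection $\Pi$ of rank at most $R$ satisfies

$$\mathbb E_{h\sim\nu}\langle h,(I-\Pi)h\rangle\le\frac{2k-1}{q}\le\frac{\varepsilon^2}{2}.$$

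Apply the minimax theorem [19] to $\nu$ and the compact convex hull of these projections. We obtain an operator $A$ with $0\preceq A\preceq I$ and $\operatorname{tr}A\le R$, such that $\langle h,(I-A)h\rangle\le\varepsilon^2/2$ for every $h\in\mathcal H$.

Let $V$ be spanned by the eigenvectors of $A$ with eigenvalue at least $1/2$. Then $\dim V\le2R$, and $\operatorname{dist}(h,V)^2\le2\langle h,(I-A)h\rangle\le\varepsilon^2$. ∎

*Proof of Theorem 3.13.* Fix $i$, and let $F(x_{-i})=f(\cdot,x_{-i})\in L^2(X_i)$. By Theorem 3.3 and Lemma 2.1, there is a projection $\Pi$ of $L^2(X_{-i})$ of rank at most $R=q^{d-2}r^{d-1}$ such that

$$\|F-\Pi F\|^2\le\sum_{j\ne i}e_{ij}(r)^2+\frac{d-2}{q}.$$

Apply Lemma 4.1(a) with $Y=X_{-i}$, a one-point space $Z$, $G=F$ and $m=qR$. The approximant takes its values in $V_i$. If $Q_i$ denotes projection onto $V_i$ in the $i$-th variable, then

$$\mathbb E\|f-Q_if\|^2\le\sum_{j\ne i}e_{ij}(r)^2+\frac{d-1}{q}.$$

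The $Q_i$ are commuting orthogonal projections. Their product $Q$ therefore satisfies $\|f-Qf\|^2\le\sum_i\|f-Q_if\|^2$.

Given the fibers, $\hat f$ has mean $Qf$, and its total variance is at most

$$\frac1{m'}\sum_\beta\mathbb E[f^2\phi_\beta^2]\le\frac{m^d}{m'}=\frac1q .$$

Adding these estimates and using $d(d-1)+1\le d^2$ proves the error bound. The computation consists of orthonormalizing the fibers and forming at most $m^d$ averages.

For the converse, fill $[n]\times[r]^{d-1}$ with independent uniform signs. Every slice has a side of length $r$, and hence rank at most $r$. Given the entries read, even adaptively, the remaining entries are independent uniform signs. Each of them contributes expected squared error at least one. Reading at most half of the entries thus leaves expected squared error at least $1/2$. ∎

## 5 Conclusion

Under a product measure, the width that a bounded function requires of a separable model is polynomially bounded in the approximate ranks of its slices and the inverse accuracy. The dependence on the ranks is sharp across every cut and for stable sums of products. Under slicewise VC dimension $D$, the optimal exponent of $1/\varepsilon$ has order $Dd^2$.

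Several questions are not settled here. For unrestricted sums of products, the exponent of $r$ lies between $\lfloor d^2/4\rfloor$ and $\binom d2$. The optimal power of $q$ is determined in Theorem 3.3, but not in Theorem 3.4. Our approximants are signed sums, so they do not give a polynomial-size union of boxes. Finally, we do not know whether polynomial bounds hold for the higher-arity factors of [3], or for graphs that are not chordal. The first such graph is the four-cycle, which also carries Moussouris's counterexample [18] to factorization without positivity.
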